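\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{A DKW inequality for Bayesian MCMC that needs no convergence bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Dvoretzky--Kiefer--Wolfowitz inequality for Markov chain sampling of a Bayesian posterior in which every term is computed from the simulation. The prior and the likelihood are arbitrary, and nothing is assumed about the mixing of the chains. The confidence level refers to the joint law of the simulation and of data drawn from the model. We show that no black-box method can give such a guarantee for every data set.

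The method feeds the observations one at a time to $K$ independent chains and checks their forecasts against a reference, at both real and simulated observations. If no chain fails the check, then with high confidence the posterior mass that they have missed is $O(1/K)$. The constant does not depend on the dimension, the number of modes or the number of observations. The rate is optimal, and the band is narrow whenever the underlying sampler does in fact work.

As an application, we remove the \emph{a priori} term from Jerison's DKW inequality for regenerative chains when the target is a posterior.
\end{abstract}

\section{Introduction} \label{sec:introduction}

We look for nonasymptotic error bounds on Markov chain Monte Carlo estimates that can be evaluated from the output alone. Let $\pi$ be a probability measure on $\X$, let $\theta:\X\to\R$ be measurable, and let $\hat\pi_n$ be the empirical distribution of $n$ samples. For iid samples from $\pi$, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's constant \cite{DKW56,M90} states that
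\begin{equation} \label{eq:massart}
\Prob\Big(\sup_{z\in\R}|\hat\pi_n(\theta\le z)-\pi(\theta\le z)|>u\Big)\le 2e^{-2nu^2}\qquad\text{for all }u>0.
\end{equation}

Jerison \cite{J26} proves a version for regenerative Markov chains whose leading term is read off from the observed tours. After $J$ tours of total length $n$, the remaining term has order $\log(BJ)/(n\gamma)$. Here $B,\gamma$ are constants for which the tour length $T$ has been proved to satisfy $\Prob(T>t)\le Be^{-\gamma t}$. This term pays for the possibility that much of $\pi$ lies in a region the chain has not found. Two difficulties remain:
\begin{itemize}
\item If no explicit rate has been proved, as is usual in applications, there is no confidence band.
\item If the proven rate is conservative, the band is trivial until $n$ exceeds roughly $1/\gamma$, however well the chain behaves.
\end{itemize}

Jerison asks what further conditions would help, and whether they could be checked for chains in actual use. Our main result, Theorem \ref{thm:main}, gives an answer for Bayesian posteriors. No mixing condition is needed. It is enough that the data come from the model, which is the assumption that gives posterior probabilities their meaning.

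The model has a parameter $x\in\X$ with prior probability measure $\pi_0$, and observations $y_1,\ldots,y_N\in\Y$. Given $x$ and the earlier observations, $y_t$ has density $g_t(\cdot\mid x)$ with respect to a $\sigma$-finite measure $dy$. We suppress dependence on earlier observations from the notation. All spaces are standard Borel and all maps are measurable. Set
\[
\Gamma_t(dx)=\pi_0(dx)\prod_{s=1}^t g_s(y_s\mid x),\qquad Z_t=\Gamma_t(\X),\qquad \pi_t=\Gamma_t/Z_t.
\]
Our target is the posterior $\pi=\pi_N$. We say that the data are \emph{drawn from the model} if $(y_1,\ldots,y_N)$ has density $Z_N$. In that case $0<Z_t<\infty$ for all $t$ almost surely, and statements about fixed data refer to such data.

For $0\le t<N$, let $P_t$ be any Markov kernel that preserves $\pi_t$ and depends on the data only through $y_1,\ldots,y_t$. It need not be reversible or even irreducible. Fix an integer $m\ge1$. A \emph{run} starts from $X_0\sim\pi_0$ with weight $w_0=1$ and does the following in each stage $t=1,\ldots,N$.
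\begin{enumerate}
\item Take $m$ steps of $P_{t-1}$ from $X_{t-1}$, visiting $\xi_1,\ldots,\xi_m$. Form the \emph{forecast}
\[
\hat p_t(y)=\frac1m\sum_{j=1}^m g_t(y\mid\xi_j).
\]
\item Set $w_t=w_{t-1}\hat p_t(y_t)$. Let $X_t=\xi_j$, where $j$ is chosen with probability proportional to $g_t(y_t\mid\xi_j)$, or uniformly if these all vanish.
\end{enumerate}
This is a waste-free sequential Monte Carlo sampler \cite{DC22} with one chain per stage, applied to the sequence of partial posteriors as in \cite{C02}.

We compare each run with a \emph{reference forecaster}. This is any sequence of probability densities $q_t$ on $\Y$ such that $q_t$ depends only on $y_1,\ldots,y_{t-1}$ and on an independent random seed. The forecasts of one extra run will do. Write $Q_t=q_1(y_1)\cdots q_t(y_t)$ and $Q_0=1$, and fix a threshold $c\ge1$. Call a point $y\in\Y$ \emph{discordant} at stage $t$ if
\[
w_{t-1}\,\hat p_t(y)>c\,Q_{t-1}\,q_t(y).
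\]
Between steps 1 and 2, a run that has not yet failed takes two tests in order.
\begin{itemize}
\item \emph{Rehearsal.} With probability $w_{t-1}/(cQ_{t-1})$, simulate an observation from $\hat p_t$. The run fails if this observation is discordant.
\item \emph{Real observation.} The run fails if $y_t$ is discordant.
\end{itemize}
A run that survives stage $t$ has $w_t\le cQ_t$. A run that never fails is \emph{accepted} with probability $w_N/(cQ_N)$, and its output is $X_N$. We read $0/0$ as $0$.

\begin{theorem} \label{thm:main}
Make $K$ runs, independent given the data and the reference forecaster. Let $D$ be the number that fail, let $n$ be the number accepted, and let $\hat\pi_n$ be the empirical distribution of the accepted outputs. Set
\[
\hat h=\frac{4c\,(D+1)\log^2(eD+e)}{K+1}.
\]
If the data are drawn from the model, then for every $\theta$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ either $n=0$ or
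\begin{equation} \label{eq:main}
\sup_{z\in\R}|\hat\pi_n(\theta\le z)-\pi(\theta\le z)|\le\sqrt{\frac{\log(4/\delta)}{2n}}+\frac{2\hat h}{\delta}.
\end{equation}

More precisely, the data and the forecaster determine a probability measure $\mu$ and a number $h\in[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] We have $\pi\ge(1-h)\mu$, so $\|\pi-\mu\|_{\mathrm{TV}}\le h$. Given the data, the forecaster, and the sets of failed and accepted runs, the accepted outputs are iid with law $\mu$.
\item[(b)] If the data are drawn from the model, then for every nonincreasing $\psi:\{0,\ldots,K\}\to[0,\infty)$,
\begin{equation} \label{eq:key}
\E[h\,\psi(D)]\le\frac{2c}{K+1}\sum_{j=0}^K\psi(j).
\end{equation}
In particular, $\E[h\,\1\{D=0\}]\le 2c/(K+1)$ and $\E[h/\hat h]\le1$.
\end{enumerate}
\end{theorem}

We call $h$ the \emph{missing mass}. It can be controlled for the following reason. Nothing is missing at stage $0$, since the prior is sampled exactly. Mass that has gone missing does not grow on average, since posterior probabilities are martingales under the model. So it suffices to measure mass at the moment it is lost. The rehearsals do this: they raise a visible alarm at the same rate at which real observations would move mass out of reach.

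\subsection{Size of the upper bound} \label{sec:size}

The first term of \eqref{eq:main} is the iid bound \eqref{eq:massart} at level $\delta/2$. When few runs fail, the second term has order $1/K$. For example, if $c=2$, $K=10^5$, $D=0$ and $n=K/2$, the $95\%$ band has half-width less than $0.01$.

We give two results showing that failures are rare when the sampler works. Their hypotheses never have to be verified, since they affect the width of the band and not its validity. The first concerns a single data set. Let $p_t(y)=\int g_t(y\mid x)\,\pi_{t-1}(dx)$ be the exact forecast, and set
\[
\chi_t^2(y)=\Var_{\pi_{t-1}}\!\left(\frac{g_t(y\mid\cdot)}{p_t(y)}\right),\qquad
S=\sum_{t=1}^N\left(\chi_t(y_t)+\chi_t^2(y_t)+\int\chi_t^2(y)\,p_t(y)\,dy\right).
\]
The quantity $S$ depends only on the model and the data. For binary observations drawn from any model, $\E(S)\le3N$.

\begin{proposition} \label{prop:gap}
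Fix the data, take $c=2$, and use one extra run as the forecaster. Suppose that each $P_t$ has norm at most $1-1/\tau$ on the mean-zero functions in $L^2(\pi_t)$. The probability that a given run fails or ends with $w_N/(cQ_N)<3/8$ is at most $900\,\tau S/m$. If $g_t(y\mid x)\le b\,p_t(y)$ for all $t,x,y$, this probability is also at most
\[
10Nb\,\exp\left(-\frac{m}{64\,\tau N^2b^2}\right).
\]
\end{proposition}

The number of steps is therefore governed by the \emph{true} relaxation time $\tau$ along the observed data. In the bounded case, $m$ need only grow like $\log K$ for all $K$ runs to pass.

The second result makes no reference to mixing. It assumes only that the final weights are not degenerate. This is the property that governs the sample size of importance sampling \cite{CD18}. Write $r_t=w_t/Z_t$.

\begin{proposition} \label{prop:complete}
Let the data be drawn from the model, and suppose that $\E[r_N\1\{r_N>\Lambda\}]\le\e$ for some $\Lambda\ge1$ and $\e\in(0,1)$. Take $c=\Lambda/\e$. Let $q_t$ be the average of the forecasts of $K'\ge\Lambda/\e^2$ extra runs, weighted by their current weights. With probability at least $1-78\sqrt\e$, the data and the forecaster are such that each run fails with probability at most $\sqrt\e/c$ and is accepted with probability at least $1/(3c)$.
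\end{proposition}

On this event, taking $K=\lceil\Lambda/\e^2\rceil$ typically gives a band of width $O(\sqrt\e\log^2(1/\e))$ for fixed $\delta$. The hypothesis is also necessary for $h$ to be small. Indeed, a run with $w_N>cQ_N$ has failed, and $\Prob(Q_N>Z_N/u)\le u$ for any forecaster. Hence $\E[r_N\1\{r_N>c/u\}]\le\E(h)+u$ for all $u>0$, by the formula for $h$ in Lemma \ref{lemma:accepted}.

\subsection{Regenerative chains} \label{sec:regenerative}

By Theorem \ref{thm:main}(a), chains started from the accepted outputs are independent and within $h$ of stationarity in total variation at all times. Thus iid inequalities for bounded observables, such as the empirical Bernstein inequality \cite{MP09}, apply to their time averages with an additive error proportional to $h$. We can also use the accepted outputs to certify one long regenerative run.

Let $P$ preserve $\pi$ and satisfy $P(x,\cdot)\ge s(x)\nu(\cdot)$ for a function $s\ge0$ and a probability measure $\nu$. In the split chain \cite{N84}, a step from $x$ is a regeneration with probability $s(x)$, and then lands at a fresh draw from $\nu$. Let $T\ge1$ be the first regeneration time, and assume that it is almost surely finite from every starting state.

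\begin{corollary} \label{cor:regen}
In the setting of Theorem \ref{thm:main}, run the split chain from each accepted output until it regenerates, and let $R$ be the largest of these $n$ times. Independently, run $J$ tours from $\nu$, with lengths $W_1,\ldots,W_J$, total length $L$ and empirical distribution $\tilde\pi_L$. If the data are drawn from the model, then with probability at least $1-\delta$ either $n=0$ or
\[
\sup_{z\in\R}|\tilde\pi_L(\theta\le z)-\pi(\theta\le z)|\le\frac{2R\sqrt{J\log(9/\delta)}}{L}+\frac1L\sum_{k=1}^J(W_k-R)_++\frac{\log(3/\delta)}{n}+\frac{3\hat h}{\delta}.
\]
\end{corollary}

The first term has the same form as the dominant term in \cite{J26}, with $R$ in the role of the longest tour. The constants $B,\gamma$ have disappeared, and geometric ergodicity is not assumed.

\subsection{Diagnostics and empirical concentration inequalities} \label{sec:related}

Empirical concentration inequalities for Markov chains usually keep some \emph{a priori} information about mixing \cite{W17,J26}. Hsu et al.\ \cite{H19} avoid this for finite reversible chains, with intervals that are informative only after every state has been visited. Alquier and Doukhan \cite{AD26} point out the non-empirical term in \cite{J26} and instead estimate dependence coefficients under a contraction assumption. Their bounds hold beyond an unknown sample size. Coupling bounds \cite{BJV19} involve the mean of an unbounded meeting time, so certifying them raises the same problem as an unseen long tour. Bhatnagar, Bogdanov and Mossel \cite{BBM11} show that diagnosing convergence is computationally hard in the worst case.

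Comparing independent runs is the idea behind the Gelman--Rubin diagnostic \cite{GR92}. Its weakness is that all the runs can miss the same region. The recent work \cite{MGZ26} documents such failures and can sometimes prove that one has occurred, but it does not certify success. Theorem \ref{thm:main} identifies a comparison for which agreement does imply accuracy.

The closest earlier work validates a sampler on data simulated from the model \cite{G04,CGR06,GAR16}. The generating parameter is then an exact posterior draw, and Grosse, Ancha and Roy \cite{GAR16} use it to bound the error of the sampler. As they explain, the bound is rigorous only for the simulated data, and they transfer it to real data heuristically. For real data drawn from the model, a simulation study gives a guarantee if the sampler is found to work on nearly all data sets that the prior can produce. Theorem \ref{thm:main} needs no exact draw and simulates only one observation ahead of the real data. By Proposition \ref{prop:gap}, it can certify the observed data set even if the sampler is useless on most others.

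Several ingredients are known. Lemma \ref{lemma:unbiased} is the standard unbiasedness property of particle methods \cite{DM04,DC22}, and the acceptance step is rejection sampling. That conditioning on data from the model does not amplify errors on average is familiar from filtering \cite{BK98}. Replacing the next observation by a conditionally independent copy is the tangent sequence device of decoupling theory \cite{PG99}. Proposition \ref{prop:gap} uses a warm-start argument in the spirit of \cite{MMS23,LCV26}, which bound the cost of sequential Monte Carlo in terms of mixing rates. To our knowledge, the rehearsal test and the inequality \eqref{eq:key} are new.

\subsection{Sharpness} \label{sec:sharpness}

Three features of Theorem \ref{thm:main} cannot be avoided: the factor $1/\delta$, the average over the data, and the use of the likelihood away from the real data. To state this, take $N=1$. A \emph{procedure} is a randomized algorithm that is given the prior, $\theta$ and the observation. It makes at most $M$ queries, each revealing the density $g_1(\cdot\mid x)$ at one point $x$, and returns a band around an estimated CDF. It is \emph{valid} if, in every model, its band contains the posterior CDF with probability at least $1-\delta$ when the observation is drawn from the model. The \emph{flat model} has $\X=\Y=[0,1)$, a uniform prior, $\theta(x)=x$ and $g_1\equiv1$.

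\begin{proposition} \label{prop:sharp}
Let $\delta\le1/8$ and $M\ge1$.
\begin{enumerate}
\item[(a)] In the flat model, any valid procedure has half-width at least $\frac1{10}\min\{1,1/(64\delta M)\}$ with probability at least $1/2$.
\item[(b)] In the flat model, any procedure with coverage $1-\delta$ for every observation in every model has half-width at least $1/10$ with probability at least $1/2$.
\item[(c)] Suppose that queries reveal only the likelihood $g_1(y_1\mid x)$ of the real observation. There is a model with $g_1\le2p_1$ in which any valid procedure has half-width at least $1/4$ with probability at least $1/5$.
\end{enumerate}
\end{proposition}

In the flat model, our method with $m=1$, $c=2$ and one extra run makes $M=K+1$ queries and has $D=0$. The second term of \eqref{eq:main} is then $16/(\delta M)$, which matches (a) up to a constant. In the model of (c), Proposition \ref{prop:gap} applies with $P_0(x,\cdot)=\pi_0$, $\tau=1$ and $b=2$, so rehearsals give a narrow band at a cost independent of $M$.

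\subsection{Discussion} \label{sec:discussion}

The proof of Theorem \ref{thm:main} uses the form of a run only through Lemma \ref{lemma:unbiased} and the fact that $w_t$ is a product of forecasts. A run may therefore be an entire particle filter with an unbiased likelihood estimate of this form. Also, by Lemma \ref{lemma:accepted}, $n$ is binomial with success probability $(1-h)Z_N/(cQ_N)$. Together with the bound on $h$, this gives a two-sided confidence interval for the marginal likelihood of the observed data.

The main limitation is the reliance on the model. If the data have density at most $aZ_N$, the error probability is at most $a\delta$. For a fixed true parameter, it is at most $\sqrt\delta$ outside a set of prior mass $\sqrt\delta$. We claim nothing under arbitrary misspecification, and Proposition \ref{prop:sharp}(b) shows why. The order of the observations and the values of $K,m,c$ must be fixed in advance, and repeated attempts require a union bound.

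The method needs a proper prior, and it needs the sampler to work for the partial posteriors. It is also much more expensive than a single run, and we have not tested it numerically. Can one interacting particle system certify itself from its own genealogy, with no separate forecaster? What is the least cost of a certificate as a function of $N$?

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

The argument rests on four lemmas, whose proofs appear in Section \ref{sec:lemmas}.

We condition on the seed of the forecaster, so that each $q_t$ is a deterministic function of $y_{<t}=(y_1,\ldots,y_{t-1})$. Write $\Prob_y$ and $\E_y$ for the law of a single run with the data held fixed. When $Z_t\in\{0,\infty\}$, we take $P_t$ to be the identity, so that $\Gamma_tP_t=\Gamma_t$ always. For the analysis, a failed run goes on performing steps 1 and 2 without being tested. Thus $w_t$ and $X_t$ are defined for all $t$, and the tests do not affect them.

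\begin{lemma} \label{lemma:unbiased}
For all $t$ and all $f\ge0$, we have $\E_y[w_tf(X_t)]=\int f\,d\Gamma_t$.
\end{lemma}

Let $A_t$ be the event that the run has not failed in stages $1,\ldots,t$. The part of $Z_t=\E_y(w_t)$ carried by failed runs is
\[
H_t=\E_y[w_t\1_{A_t^c}],\qquad H_0=0.
\]

\begin{lemma} \label{lemma:accepted}
Part (a) of Theorem \ref{thm:main} holds with $h=H_N/Z_N$. Each run is accepted with probability $(1-h)Z_N/(cQ_N)$.
\end{lemma}

For fixed data, $H_N$ can be dominated by very rare runs of enormous weight, so no sample of runs can bound it. We control its integral over the data instead. Let $B_t\subseteq A_{t-1}$ be the event that the run fails the rehearsal of stage $t$, and set
\[
\alpha_t=\sum_{s=1}^t\Prob_y(B_s).
\]
The events $B_s$ are disjoint, so $0=\alpha_0\le\alpha_1\le\cdots\le\alpha_N\le1$. The rehearsal takes place before $y_t$ is used, so $\alpha_t$ depends only on $y_{<t}$. The next lemma is the main step.

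\begin{lemma} \label{lemma:step}
For every $t\ge1$ and every $y_{<t}$,
\[
\int H_t\,dy_t\le H_{t-1}+2c\,Q_{t-1}(\alpha_t-\alpha_{t-1}).
\]
\end{lemma}

To pass from $\alpha_N$ to the observed count $D$, define
\[
\phi(u)=\sum_{j=0}^K\psi(j)\binom Kj u^j(1-u)^{K-j},\qquad 0\le u\le1.
\]

\begin{lemma} \label{lemma:binomial}
The function $\phi$ is nonincreasing, and for all data,
\[
\sum_{t=1}^N(\alpha_t-\alpha_{t-1})\,\phi(\alpha_t)\le\frac1{K+1}\sum_{j=0}^K\psi(j).
\]
\end{lemma}

Set $I_t=\int H_t\,\phi(\alpha_t)\,dy_1\cdots dy_t$, with $I_0=0$. Given the data, the number of runs that fail a rehearsal is $\mathrm{Binomial}(K,\alpha_N)$, and it is at most $D$. Since $\psi$ is nonincreasing and the data have density $Z_N$,
\[
\E[h\,\psi(D)]\le\E[h\,\phi(\alpha_N)]\le I_N.
\]
The factor $\phi(\alpha_t)$ does not depend on $y_t$ and is at most $\phi(\alpha_{t-1})$. Hence Lemma \ref{lemma:step} gives
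\[
\begin{split}
I_t&\le I_{t-1}+2c\int Q_{t-1}(\alpha_t-\alpha_{t-1})\,\phi(\alpha_t)\,dy_1\cdots dy_{t-1}\\
&=I_{t-1}+2c\int Q_N(\alpha_t-\alpha_{t-1})\,\phi(\alpha_t)\,dy_1\cdots dy_N,
\end{split}
\]
where the equality holds because $q_N,\ldots,q_t$ each integrate to $1$. We sum over $t$, apply Lemma \ref{lemma:binomial}, and use that $Q_N$ is a probability density. This proves \eqref{eq:key}.

The choice $\psi(j)=\1\{j=0\}$ gives the first special case in (b). For the second, take $\psi(j)=1/[(j+1)\log^2(ej+e)]$ and note that
\[
\sum_{j\ge0}\psi(j)\le1+\int_1^\infty\frac{du}{u\log^2(eu)}=2.
\]

By Markov's inequality, $h\le2\hat h/\delta$ with probability at least $1-\delta/2$. By part (a) and \eqref{eq:massart}, with probability at least $1-\delta/2$ either $n=0$ or
\[
\sup_{z\in\R}|\hat\pi_n(\theta\le z)-\mu(\theta\le z)|\le\sqrt{\frac{\log(4/\delta)}{2n}}.
\]
Since $\|\pi-\mu\|_{\mathrm{TV}}\le h$, these two events together imply \eqref{eq:main}. \qed

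\section{Proofs of lemmas and remaining results} \label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lemma:unbiased}]
The case $t=0$ is clear. Let $f_t(x)=g_t(y_t\mid x)f(x)$. Averaging over the choice in step 2, and then using the Markov property and the induction hypothesis,
\[
\E_y[w_tf(X_t)]=\frac1m\sum_{j=1}^m\E_y[w_{t-1}f_t(\xi_j)]=\frac1m\sum_{j=1}^m\int P_{t-1}^jf_t\,d\Gamma_{t-1}.
\]
By invariance, each integral equals $\int f_t\,d\Gamma_{t-1}=\int f\,d\Gamma_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:accepted}]
Define the measure $\Gamma'(\cdot)=\E_y[w_N\1_{A_N}\1\{X_N\in\cdot\}]$. By Lemma \ref{lemma:unbiased}, $\Gamma'\le Z_N\pi$, and $\Gamma'$ has total mass $Z_N-H_N=(1-h)Z_N$. If $h=1$, no run is accepted and we take $\mu=\pi$. Otherwise $Q_N>0$, and we let $\mu=\Gamma'/[(1-h)Z_N]$. Then $\pi\ge(1-h)\mu$, and
\[
\Prob_y(\text{the run is accepted and }X_N\in\cdot)=\frac{\Gamma'(\cdot)}{cQ_N}=\frac{(1-h)Z_N}{cQ_N}\,\mu(\cdot).
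\]
The iid statement follows from the independence of the runs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:step}]
Let $C\subseteq\Y$ be the set of discordant points at stage $t$, and let $\rho=\int_C\hat p_t(y)\,dy$. The joint law of $w_{t-1}$, $\hat p_t$, $C$, $\1_{A_{t-1}}$ and $\1_{B_t}$ does not depend on $y_t$. We have
\[
\1_{A_t^c}\le\1_{A_{t-1}^c}+\1_{B_t}+\1_{A_{t-1}}\1\{y_t\in C\}.
\]
Multiply by $w_t=w_{t-1}\hat p_t(y_t)$, take expectations, and integrate over $y_t$. Since $\hat p_t$ is a probability density, Tonelli's theorem gives
\[
\int H_t\,dy_t\le H_{t-1}+\E_y[w_{t-1}\1_{B_t}]+\E_y[w_{t-1}\rho\,\1_{A_{t-1}}].
\]
On $B_t$ we have $w_{t-1}\le cQ_{t-1}$, so the middle term is at most $cQ_{t-1}\Prob_y(B_t)$. Given its history through step 1 of stage $t$, a surviving run fails the rehearsal with probability $w_{t-1}\rho/(cQ_{t-1})$. Therefore
\begin{equation} \label{eq:rehearsal}
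\E_y[w_{t-1}\rho\,\1_{A_{t-1}}]=cQ_{t-1}\Prob_y(B_t).
\end{equation}
(If $Q_{t-1}=0$, both sides vanish.) Finally, $\Prob_y(B_t)=\alpha_t-\alpha_{t-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:binomial}]
The $\mathrm{Binomial}(K,u)$ law is stochastically increasing in $u$, so $\phi$ is nonincreasing. The $t$-th summand is thus at most $\int_{\alpha_{t-1}}^{\alpha_t}\phi$, and the sum is at most $\int_0^1\phi$. Now use $\int_0^1\binom Kj u^j(1-u)^{K-j}\,du=1/(K+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Here $\Prob_y$ includes the randomness of the extra run, whose quantities we mark with primes. Put $U_t(y)=\hat p_t(y)/p_t(y)$, so that $r_t=r_{t-1}U_t(y_t)$. Let $\Omega_t$ be the event that $|r_s-1|\le1/7$ for all $s\le t$. Write $\E_*$ for expectation over step 1 of stage $t$ when $X_{t-1}\sim\pi_{t-1}$. By Lemma \ref{lemma:unbiased}, every function $\Phi\ge0$ of $(X_{t-1},\xi_1,\ldots,\xi_m)$ satisfies
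\begin{equation} \label{eq:warm}
\E_y[r_{t-1}\Phi]=\E_*(\Phi),\qquad\text{and hence}\qquad\E_y[\1_{\Omega_{t-1}}\Phi]\le\tfrac76\,\E_*(\Phi).
\end{equation}
In particular, on $\Omega_{t-1}$ the forecast $\hat p_t$ almost surely gives no mass to $\{p_t=0\}$.

We have $U_t(y)-1=\frac1m\sum_jf(\xi_j)$, where $f=g_t(y\mid\cdot)/p_t(y)-1$ has mean zero and norm $\chi_t(y)$ in $L^2(\pi_{t-1})$. Since $\|P_{t-1}^jf\|\le(1-1/\tau)^j\chi_t(y)$, summing geometric series gives
\begin{equation} \label{eq:moments}
\E_*\big|\E_*[U_t(y)-1\mid X_{t-1}]\big|\le\frac{\tau\chi_t(y)}m,\qquad\E_*[(U_t(y)-1)^2]\le\frac{2\tau\chi_t^2(y)}m.
\end{equation}

For the first bound we may assume $S<\infty$. Stop $r_t$ when it leaves $[6/7,8/7]$. Its increments $\1_{\Omega_{t-1}}r_{t-1}(U_t(y_t)-1)$ split into conditional means and martingale differences. By \eqref{eq:warm} and \eqref{eq:moments}, the $t$-th conditional mean has $L^1$ norm at most $\tau\chi_t(y_t)/m$, and the $t$-th martingale difference has variance at most $\frac87\cdot2\tau\chi_t^2(y_t)/m$. On $\Omega_N^c$, a partial sum of one of the two sequences exceeds $1/14$ in absolute value. The inequalities of Markov and Doob give
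\[
\Prob_y(\Omega_N^c)\le\frac\tau m\sum_{t=1}^N\left(14\chi_t(y_t)+448\chi_t^2(y_t)\right),
\]
and the same holds for the extra run.

On $\Omega_t\cap\Omega_t'$ we have $w_t/Q_t=r_t/r_t'\in[3/4,4/3]$. So on $\Omega_N\cap\Omega_N'$, no real observation is discordant and $w_N/(2Q_N)\ge3/8$. It remains to consider rehearsals. On $\Omega_{t-1}\cap\Omega_{t-1}'$, a discordant point satisfies $U_t>\frac32U_t'$. This forces $d:=\max(|U_t-1|,|U_t'-1|)>1/5$, and then $U_t\le1+d\le30d^2$. Thus
\begin{equation} \label{eq:false-alarm}
\Prob_y(B_t\cap\Omega_{t-1}\cap\Omega_{t-1}')\le\int\E_y\big[\1_{\Omega_{t-1}\cap\Omega_{t-1}'}U_t\1\{d>1/5\}\big]\,p_t\,dy\le\frac{140\tau}m\int\chi_t^2\,p_t\,dy,
\end{equation}
using $d^2\le(U_t-1)^2+(U_t'-1)^2$ with \eqref{eq:warm} and \eqref{eq:moments}. These probabilities add up to at most $900\tau S/m$.

For the second bound we use Hoeffding's inequality for Markov chains \cite{FJS21}. If a stationary chain has norm at most $\lambda<1$ on mean-zero functions, the average of $m$ successive values of a $[0,b]$-valued function deviates from its mean by more than $u$ with probability at most $2\exp(-\frac{1-\lambda}{1+\lambda}\cdot 2mu^2/b^2)$. Hence, under the stationary start, $|U_t(y)-1|>1/(8N)$ has probability at most $\kappa=2\exp(-m/(64\tau N^2b^2))$.

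A product of at most $N$ factors, each within $1/(8N)$ of $1$, lies in $[6/7,8/7]$. By considering the first factor that is not this close to $1$ and using \eqref{eq:warm}, we get $\Prob_y(\Omega_N^c)\le\frac76N\kappa$. Since $U_t\le b$, the middle expression in \eqref{eq:false-alarm} is at most $\frac73b\kappa$. As $b\ge1$, the total is at most $\frac73N(1+b)\kappa\le5Nb\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:complete}]
With this forecaster, $Q_t$ is the average weight of the extra runs. (If all their weights vanish, let $q_t$ be the forecast of the first one.) Given the data, $Q_N/Z_N$ is an average of $K'$ iid copies of $r_N$, which has mean $1$. Split each copy according to whether it exceeds $\Lambda$. The lower part has variance at most $\Lambda$, so
\[
\E|Q_N/Z_N-1|\le\sqrt{\Lambda/K'}+2\e\le3\e.
\]
The event $\Omega=\{|Q_N/Z_N-1|\le1/2\}$ therefore has $\Prob(\Omega^c)\le6\e$.

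Represent one tested run and the extra runs as nonanticipating functions of the data and of independent seeds. For fixed seeds, $Q_N$ and $w_N$ are probability densities in $(y_1,\ldots,y_N)$, with marginals $Q_t$ and $w_t$ on the first $t$ coordinates. Let $\Prob^q$ and $\Prob^w$ be the laws obtained by drawing the seeds and then drawing the data from these densities. Let $\sigma$ be the first $t$ with $w_t>cQ_t$. Comparing the two densities on each event $\{\sigma=t\}$ gives
\begin{equation} \label{eq:crossing}
c\,\Prob^q(\sigma\le N)\le\Prob^w(\sigma\le N)\le1.
\end{equation}
Averaging $w_N$ over its seed gives $Z_N$, so $\Prob^w(\Omega^c)=\Prob(\Omega^c)$. By hypothesis, $\Prob^w(r_N>\Lambda)\le\e$. On $\Omega\cap\{r_N\le\Lambda\}$ we have $w_N\le2\Lambda Q_N$. Hence
\[
\Prob^w(\sigma\le N)\le6\e+\e+2\Lambda\,\Prob^q(\sigma\le N)\le7\e+2\Lambda/c=9\e.
\]

Integrating \eqref{eq:rehearsal} over $y_{<t}$ and the seeds of the extra runs yields
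\[
c\,\Prob^q(B_t)=\Prob^w(A_{t-1}\cap\{w_t>cQ_t\})\le\Prob^w(\sigma=t).
\]
So $c\sum_t\Prob^q(B_t)\le9\e$, and summing Lemma \ref{lemma:step} over $t$ gives $\E(h)\le18\e$. Together with \eqref{eq:crossing}, we also get $\Prob^q(\text{the run fails})\le18\e/c$.

Let $f$ be the failure probability given the data and the forecaster. Since $Z_N\le2Q_N$ on $\Omega$, we have $\E[f\1_\Omega]\le36\e/c$. By Markov's inequality, the events $\Omega$, $\{h\le1/2\}$ and $\{f\le\sqrt\e/c\}$ hold together except with probability at most $6\e+36\e+36\sqrt\e\le78\sqrt\e$. When they hold, Lemma \ref{lemma:accepted} shows that the acceptance probability is at least $1/(3c)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regen}]
As in \cite{J26}, we sort the samples by the time since the last regeneration. Let $\bar P(x,\cdot)=P(x,\cdot)-s(x)\nu(\cdot)$. Iterating $\pi=\pi(s)\nu+\pi\bar P$ gives, for each integer $r\ge1$,
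\[
\pi=\pi(s)\sum_{j<r}\nu\bar P^j+\pi\bar P^r.
\]
The last measure has mass $\Prob_\pi(T>r)$. Let $F_r$ be the CDF of $\theta$ under the probability measure proportional to $\sum_{j<r}\nu\bar P^j$, and let $\eta(r)=\Prob_\mu(T>r)$. Then
\[
\sup_z|F_r(z)-\pi(\theta\le z)|\le\Prob_\pi(T>r)\le h+\eta(r).
\]
With probability at least $1-\delta/3$, we have $h\le3\hat h/\delta$. Under the conditioning of Theorem \ref{thm:main}(a), $R$ is the maximum of $n$ iid variables with tail $\eta$. Thus $\eta(R)>u$ has probability at most $e^{-nu}$, and $\eta(R)\le\log(3/\delta)/n$ with probability at least $1-\delta/3$.

Now condition also on $R$. Let $G_j(z)$ be the number of tours that have $W_k>j$ and whose state $j$ steps after the start satisfies $\theta\le z$. Its mean is $J\,\nu\bar P^j(\theta\le z)$. Let $e_j$ be $G_j$ minus its mean, and let $e_\bullet=\sum_{j<R}e_j$. Apply \eqref{eq:massart}, assigning the value $+\infty$ to tours with $W_k\le j$. This gives $\Prob(\|e_j\|_\infty^2/J>v)\le2e^{-2v}$, so $\E\exp(\|e_j\|_\infty^2/J)\le3$. By convexity, $\E\exp(\|e_\bullet\|_\infty^2/(R^2J))\le3$. Hence $\|e_\bullet\|_\infty\le R\sqrt{J\log(9/\delta)}$ with probability at least $1-\delta/3$.

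Let $L'=\sum_k\min(W_k,R)$. Then
\[
\sum_{j<R}G_j(z)-L'F_R(z)=e_\bullet(z)-e_\bullet(\infty)F_R(z).
\]
The other $L-L'=\sum_k(W_k-R)_+$ samples each contribute at most $1$ to the discrepancy, so
\[
L\,|\tilde\pi_L(\theta\le z)-F_R(z)|\le2\|e_\bullet\|_\infty+(L-L').
\]
A union bound over the three events finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For (a) and (b), cut $[0,1)$ into $8M$ equal intervals and choose one of them, $I$, uniformly. Independently, let $C$ be a uniformly placed arc of length $\beta\le1/2$ in $[0,1)$, viewed as a circle. Perturb the flat model by setting $g_1(y\mid x)=\1\{y\in C\}/\beta$ for $x\in I$. For $y_1\in C$ we have $Z_1\ge1$, and the posterior is
\[
\frac1{1+v}\,\mathrm{Unif}[0,1)+\frac v{1+v}\,\mathrm{Unif}(I),\qquad v=\frac{1/\beta-1}{8M}\ge\frac1{16\beta M}.
\]
It gives $I$ at least $\frac78\cdot\frac v{1+v}$ more mass than the uniform law does. So at one endpoint of $I$, its CDF differs from the uniform CDF by at least $d=\frac15\min(1,v)$.

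Suppose that in the flat model the half-width is less than $d/2$ with probability greater than $1/2$. There, the band misses the uniform CDF with probability at most $1/8$, and some query lands in $I$ with probability at most $1/8$. So with probability greater than $1/4$, the band has half-width less than $d/2$, it contains the uniform CDF, and no query lands in $I$. This event is independent of $\{y_1\in C\}$. When both occur, the procedure returns the same band in the perturbed model, and that band misses the posterior CDF.

For (a), take $\beta=4\delta$. Since $Z_1\ge1$ on $C$, the error probability in the perturbed model, averaged over $I$ and $C$, exceeds $\beta/4=\delta$. This contradicts validity. For (b), take $\beta$ small enough that $v\ge1$. For some $I$, $C$ and $y_1\in C$, the error probability exceeds $1/4$, again a contradiction.

For (c), let $k=16M$, $\X=\{0,\ldots,k\}$, $\Y=\{1,\ldots,k\}$ and $\theta(x)=x$. The prior gives mass $1/2$ to $0$ and is uniform elsewhere. If $x=0$, the observation is uniform. If $x\ge1$, it equals $1$ in the \emph{base model}, and it equals $x+a$ modulo $k$ in \emph{model $a$}. The base model satisfies $g_1\le2p_1$.

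Condition on $y_1\ne1$, which has probability at least $15/32$ in the base model and at least $15/16$ in model $a$. In all the models, $y_1$ is then uniform on $\{2,\ldots,k\}$. The value of $\pi(\theta\le0)$ is $1$ in the base model and $1/2$ in model $a$. The two likelihood functions differ at a single point. For uniformly random $a$, the procedure run in the base model queries this point with probability at most $1/16$. By validity in all the models, the band in the base model contains both values $1$ and $1/2$ at $z=0$ with conditional probability at least
\[
1-\frac{32}{15}\delta-\frac{16}{15}\delta-\frac1{16}>\frac12.
\]
Its half-width is therefore at least $1/4$ with probability at least $15/64>1/5$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD26} P.~Alquier and P.~Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.

\bibitem{BBM11} N.~Bhatnagar, A.~Bogdanov and E.~Mossel. The computational complexity of estimating MCMC convergence time. \emph{APPROX/RANDOM}, 2011.

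\bibitem{BJV19} N.~Biswas, P.~E.~Jacob and P.~Vanetti. Estimating convergence of Markov chains with $L$-lag couplings. \emph{NeurIPS}, 2019.

\bibitem{BK98} X.~Boyen and D.~Koller. Tractable inference for complex stochastic processes. \emph{UAI}, 1998.

\bibitem{CD18} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{C02} N.~Chopin. A sequential particle filter method for static models. \emph{Biometrika} 89, 2002.

\bibitem{CGR06} S.~R.~Cook, A.~Gelman and D.~B.~Rubin. Validation of software for Bayesian models using posterior quantiles. \emph{J. Comput. Graph. Statist.} 15, 2006.

\bibitem{DC22} H.-D.~Dau and N.~Chopin. Waste-free sequential Monte Carlo. \emph{J. R. Stat. Soc. Ser. B} 84, 2022.

\bibitem{PG99} V.~H.~de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

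\bibitem{DM04} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{DKW56} A.~Dvoretzky, J.~Kiefer and J.~Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27, 1956.

\bibitem{FJS21} J.~Fan, B.~Jiang and Q.~Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{GR92} A.~Gelman and D.~B.~Rubin. Inference from iterative simulation using multiple sequences. \emph{Statist. Sci.} 7, 1992.

\bibitem{G04} J.~Geweke. Getting it right: joint distribution tests of posterior simulators. \emph{J. Amer. Statist. Assoc.} 99, 2004.

\bibitem{GAR16} R.~B.~Grosse, S.~Ancha and D.~M.~Roy. Measuring the reliability of MCMC inference with bidirectional Monte Carlo. \emph{NeurIPS}, 2016. arXiv:1606.02275.

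\bibitem{H19} D.~Hsu, A.~Kontorovich, D.~A.~Levin, Y.~Peres, C.~Szepesv\'ari and G.~Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. \emph{Ann. Appl. Probab.} 29, 2019.

\bibitem{J26} D.~C.~Jerison. A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866, 2026.

\bibitem{LCV26} Y.~Le Fay, N.~Chopin and M.~Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

\bibitem{MMS23} J.~Marion, J.~Mathews and S.~C.~Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.} 51, 2023.

\bibitem{M90} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

\bibitem{MP09} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.

\bibitem{MGZ26} K.~Mirsohi, M.~Gorgi and A.~Zakeri. Certifying and correcting silent MCMC failures: from variable selection to protein alignment. arXiv:2612.25593, 2026.

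\bibitem{N84} E.~Nummelin. \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press, 1984.

\bibitem{W17} O.~Wintenberger. Exponential inequalities for unbounded functions of geometrically ergodic Markov chains: applications to quantitative error bounds for regenerative Metropolis algorithms. \emph{Statistics} 51, 2017.

\end{thebibliography}

\end{document}
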